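\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,float,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
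\newcommand{\dist}{\mathrm{dist}}
\newcommand{\blwe}{\mathrm{BLWE}}
\newcommand{\massart}{\mathrm{Massart}}
\newcommand{\Sample}{\mathrm{Sample}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Cryptographic Hardness\\ of Learning Halfspaces with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the hardness of PAC learning halfspaces on $\R^N$ when each label is flipped with an unknown probability $\eta(\bx)\le\eta<1/2$. Diakonikolas, Kane, Manurangsi and Ren proved that, if Learning with Errors (LWE) is subexponentially hard, then no polynomial-time learner attains error below $\Omega(\eta)$, even when some halfspace has error $2^{-\log^{c}N}$, for any constant $c<1$. We give a short proof of this theorem from the same assumption. The reduction rescales a uniform point of a cube and applies three threshold tests. Its output satisfies the Massart condition exactly, and verifying this amounts to counting the integers in an interval. The only outside results used are Hoeffding's inequality and the leftover hash lemma.
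\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A halfspace on $\R^N$ is a function $\bx\mapsto\sign(\ip{\bw}{\bx}-t)$, with the convention $\sign(0)=+1$. This paper concerns distribution-independent learning of halfspaces in the following noise model~\cite{MN06}.

\begin{definition}[Massart Noise]
Let $0\le\eta<1/2$. A distribution of pairs $(\bx,y)\in\R^N\times\{\pm1\}$ is \emph{$\eta$-Massart} with respect to a function $h$ if $\pr[y\ne h(\bx)\mid\bx]\le\eta$ almost surely.
\end{definition}

The learner receives independent samples from a distribution that is $\eta$-Massart with respect to an unknown halfspace. It seeks a hypothesis $f$, of any form, with small error $\pr[f(\bx)\neq y]$. Error $\eta+\epsilon$ is attainable in polynomial time~\cite{DGT19,CKMY20}, but the error $\opt$ of the best halfspace may be far smaller than $\eta$. Diakonikolas, Kane, Manurangsi and Ren~\cite{DKMR22} showed that this gap is unavoidable if Learning with Errors (LWE) is subexponentially hard.

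The difficulty in proving such a result is that the Massart condition is pointwise. No region, however rare, may have nearly balanced labels. The proof in~\cite{DKMR22} meets this requirement by computing and comparing the densities of two mixtures of noisy discrete Gaussians, which takes a long appendix. We ask whether that is necessary.

\begin{question}
Is there a reduction from LWE for which the Massart condition can be checked directly?
\end{question}

\subsection{Our Results}

We give such a reduction, and with it a new proof of the main theorem of~\cite{DKMR22}.

\begin{theorem}[Informal Main Theorem]\label{thm:informal}
Suppose that LWE is subexponentially hard (Assumption~\ref{asm:lwe}), and fix $\eta\in(0,1/2)$ and $\zeta\in(0,1)$. Then halfspaces on $\R^N$ with $\eta$-Massart noise cannot be learned to error $\eta/10$ in polynomial time, even under the promise that $\opt\le2^{-\log^{1-\zeta}N}$.
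\end{theorem}

The formal version, Theorem~\ref{thm:main}, also covers the associated testing problem and excludes time $N^{O(\log^\chi N)}$ for every $\chi<\zeta$. It contains the formal statement in~\cite[Theorem~D.1]{DKMR22}, which is proved there with $\eta=1/3$ and $\chi=\zeta/100$.

\subsection{Brief Technical Overview}

We start from samples $(\bu,b)$, where $\bu$ is uniform on a centered unit cube and $b\approx\ip{\bu}{\bs}\pmod 1$ for a binary secret $\bs$. All we use about the noise in $b$ is that it is small. For $\theta$ slightly below $1$, we can wait until $\bu$ falls in the cube shrunk by the factor $\theta$ and put $\bx=\bu/\theta$. Then $b\approx\theta z\pmod1$, where $z=\ip{\bx}{\bs}$. The point $\bx$ is exactly uniform on the original cube, so it carries no information about $\theta$.

For a positive example, we choose $\theta$ uniformly from $[d/(d+1),1]$, where $d$ is an integer, and keep $\bx$ if $b\approx0$. Up to noise, $z$ then lies between $k$ and $k+k/d$ for some integer $k$. These intervals lengthen with $|k|$ and cover everything beyond $|z|=d$. Their union therefore has $O(d)$ gaps and is described by the sign of a polynomial of degree $O(d)$. That sign is our target function, and it is a halfspace in the monomials of $\bx$.

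The noise blurs the endpoints of the intervals. The density of positive examples fades to zero there, so negative examples near an endpoint could violate the Massart condition. The observation behind our proof is that \emph{every endpoint is a multiple of $1/d$}. For negative examples we use the single scale $\theta=1$. Then $b$ reveals $z$ modulo $1$, and we avoid all the endpoints at once by requiring $db$ to be far from the integers. We also require $b$ to be far from the integers. A negative example can then lie in a positive interval only if $|z|=\Omega(d)$, which is rare.

\subsection{Prior and Related Work}

To our knowledge, the only earlier proof of Theorem~\ref{thm:informal} is that of~\cite{DKMR22}, and we keep its plan: pass to a continuous LWE problem with a binary secret, produce a noisy polynomial threshold function by rejection sampling, and linearize. The idea of removing negative examples near the blurred endpoints is also theirs. The idea of mixing different spacings so that the intervals widen comes from the Statistical Query lower bound of Diakonikolas and Kane~\cite{DK22}. Conditioning on $b\approx0$ appears in~\cite{BRST21}.

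Our proof departs from~\cite{DKMR22} in three ways.
\begin{itemize}[leftmargin=*]
\item We rescale a cube instead of lifting the samples to Gaussians. This removes the smoothing estimates, the equalization of noise across scales, and the density computation of their Lemma~3.5. We discard more samples than they do, but the overhead is only $N^{o(1)}$.
\item Our negative examples have a single scale, and the endpoints lie on a grid. One periodic test replaces their four families of excised intervals, and one count of integers replaces the three-range density comparison in their Lemma~3.9.
\item We tolerate arbitrary bounded noise. Hence we do not need the reductions of~\cite{Mic18,GVV22}, which keep the noise Gaussian. Two older arguments suffice: the hybrid argument of Goldwasser, Kalai, Peikert and Vaikuntanathan~\cite{GKPV10}, and Regev's random subset sums~\cite{Reg09}. The latter are also used to generate training examples in~\cite{KS09,Var26}.
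\end{itemize}

Nasser and Tiegel~\cite{NT22} simplified the instance of~\cite{DK22} and reached the sharp error threshold $\eta$, for Statistical Query algorithms only. Hardness reductions for agnostic learning of halfspaces are given in~\cite{Dan16,Tie23,DKR23}. That model puts no pointwise restriction on the noise, so those results do not imply Theorem~\ref{thm:informal}.

\paragraph{Organization}
Section~\ref{sec:prelims} defines the problems and states the assumption. Section~\ref{sec:reduction} gives the reduction and proves the main theorem, and Section~\ref{sec:discussion} adds two remarks. Appendix~\ref{app:lwe} derives the hardness of our starting problem from standard LWE.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation and Basic Definitions}
Logarithms are to base $2$, and $Q=[-1/2,1/2)^n$. For $t$ in $\R$ or $\R/\Z$, we write $\|t\|$ for the distance from $t$ to the nearest integer. It obeys the triangle inequality, so $\|dt\|\le d\|t\|$ for every positive integer $d$. If $t$ is uniform on $\R/\Z$, then so is $dt$. A polynomial threshold function (PTF) of degree $k$ is the sign of a real polynomial of degree at most $k$. For $\bx$ uniform on $Q$, $\bs\in\{0,1\}^n$ and $t>0$, Hoeffding's inequality~\cite{Hoe63} gives
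\begin{equation}\label{eq:hoeffding}
\pr\big[|\ip{\bx}{\bs}|\ge t\big]\le2\exp(-2t^2/n).
\end{equation}

\paragraph{Problem Definitions}
A tester draws independent samples, each costing at least one time step, and then accepts or rejects. It has \emph{advantage} $\alpha$ if its acceptance probability on every alternative instance exceeds that on every null instance by at least $\alpha$. In asymptotic statements this is required in all sufficiently large dimensions. As in~\cite{DKMR22}, we describe algorithms as operating on real numbers.

In the \emph{LWE problem} with dimension $\ell$, modulus $q$ and noise distribution $\Psi$, the samples are pairs $(\ba,b)\in\Z_q^\ell\times\Z_q$ with $\ba$ uniform. Under the alternative hypothesis, a uniform secret $\bt\in\Z_q^\ell$ is drawn once, and $b$ is $\ip{\ba}{\bt}$ plus fresh noise from $\Psi$. Under the null hypothesis, $b$ is uniform and independent of $\ba$. We make the same assumption as~\cite[Assumption~2.4]{DKMR22}.

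\begin{assumption}[Subexponential LWE]\label{asm:lwe}
Let $\Psi$ give each $k\in\Z$ mass proportional to $\exp(-\pi k^2/\sigma^2)$, where $\sigma=c\sqrt\ell$ and $c$ is a large enough constant. For all constants $\beta\in(0,1)$ and $\kappa\in\N$, no algorithm solves LWE with dimension $\ell$, modulus $q\le\ell^\kappa$ and noise $\Psi$ in time $2^{O(\ell^\beta)}$ with advantage $2^{-O(\ell^\beta)}$.
\end{assumption}

Our reduction starts from the following variant, in which the noise may depend on the sample.

\begin{definition}[Bounded-Noise LWE]
In the problem $\blwe(n,\delta)$, the samples are pairs $(\bu,b)\in Q\times\R/\Z$ with $\bu$ uniform on $Q$. The two cases are:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Alternative hypothesis}: for some nonzero $\bs\in\{0,1\}^n$, every sample satisfies $\|b-\ip{\bu}{\bs}\|\le\delta$.
\item \textbf{Null hypothesis}: $b$ is uniform and independent of $\bu$.
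\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:blwe}
Under Assumption~\ref{asm:lwe}, for every constant $\beta\in(0,1)$, no algorithm solves $\blwe(n,1/n)$ in time $2^{O(n^\beta)}$ with advantage $1/4$.
\end{lemma}

The proof uses only known techniques and is given in full in Appendix~\ref{app:lwe}. The target of the reduction is the following problem.

\begin{definition}[Testing Massart Halfspaces]
In the problem $\massart(N,\eta,\opt)$, the samples are pairs $(\bx,y)\in\R^N\times\{\pm1\}$. The two cases are:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Alternative hypothesis}: the distribution is $\eta$-Massart with respect to a halfspace whose error is at most $\opt$.
\item \textbf{Null hypothesis}: every classifier has error at least $\eta/9$.
\end{enumerate}
\end{definition}

\section{Reduction from LWE to Learning Massart Halfspaces}\label{sec:reduction}

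The main theorem will follow from the next statement by a choice of parameters.

\begin{theorem}\label{thm:reduction}
Let $\eta\in(0,1/2)$ and $\delta>0$, let $n,d,N$ be positive integers, and suppose that
\[
d\delta\le1/100,\qquad N\ge(n+1)^{4d+4},\qquad \opt\ge6\exp\big(-d^2/(50n)\big).
\]
If $\massart(N,\eta,\opt)$ can be solved in time $T$ with advantage $1/3$, then $\blwe(n,\delta)$ can be solved in time $T\cdot\poly(N)\cdot e^{n/d}/(\eta\delta)$ with advantage $1/4$.
\end{theorem}

We fix such parameters for the construction and its analysis.

\subsection{Basic Rejection Sampling Procedure}

For $\theta\in[d/(d+1),1]$, the procedure $\Sample(\theta)$ draws samples $(\bu,b)$ of $\blwe(n,\delta)$ until $\bu\in\theta Q$, and returns $(\bx,b)$ with $\bx=\bu/\theta$.

\begin{lemma}\label{lem:sample}
$\Sample(\theta)$ makes at most $e^{n/d}$ draws in expectation, and $\bx$ is uniform on $Q$. Under the alternative hypothesis, $\|b-\theta\ip{\bx}{\bs}\|\le\delta$. Under the null hypothesis, $b$ is uniform and independent of $\bx$.
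\end{lemma}

\begin{proof}
The set $\theta Q\subseteq Q$ has volume $\theta^n\ge(1+1/d)^{-n}\ge e^{-n/d}$, and the final $\bu$ is uniform on it. The claims about $b$ hold because $\bu=\theta\bx$ and the stopping rule does not look at $b$.
\end{proof}

\subsection{The Hard Instance Construction}

\begin{algorithm}[H]
\caption{Generating One Labeled Example}\label{alg:main}
Repeat the following round until an example $(\bx,y)$ is kept, and output that example.
\begin{itemize}[leftmargin=*]
\item With probability $\eta\delta$, set $y=-1$ and $\theta=1$, and let $(\bx,b)\gets\Sample(\theta)$.\\
Keep $(\bx,y)$ if $\|b\|\ge1/8$ and $\|db\|\ge1/8$.
\item Otherwise, set $y=+1$, draw $\theta$ uniformly from $[d/(d+1),1]$, and let $(\bx,b)\gets\Sample(\theta)$.\\
Keep $(\bx,y)$ if $\|b\|\le2\delta$.
\end{itemize}
\end{algorithm}

The output has the distribution of $(\bx,y)$ in a single round, conditioned on being kept. Before this conditioning, $\bx$ is uniform on $Q$ for every value of $(y,\theta)$, so \emph{$\bx$ is independent of $(y,\theta)$}.

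\paragraph{Alternative Hypothesis Analysis}
Write $z=\ip{\bx}{\bs}$. As $\theta$ varies, $\theta z$ ranges over the closed interval $I_z$ with endpoints $z$ and $dz/(d+1)$. Its length is $|I_z|=|z|/(d+1)$. The target function is
\[
h(\bx)=\begin{cases}+1&\text{if }\dist(I_z,\Z)\le4\delta,\\-1&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:alt}
Under the alternative hypothesis:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $h$ is a PTF of degree $4d+4$.
\item The output of Algorithm~\ref{alg:main} is $\eta$-Massart with respect to $h$.
\item A round keeps its example with probability at least $\eta\delta/3$, and the error of $h$ on the output is at most $6\exp(-d^2/(50n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $h(\bx)=-1$ exactly when, for some integer $k$, both $z$ and $dz/(d+1)$ lie in $(k+4\delta,k+1-4\delta)$. For each $k$, these values of $z$ form a possibly empty open interval $(l_k,r_k)\subseteq(k,k+1)$. The condition forces $|I_z|<1$, that is, $|z|<d+1$, so at most $2d+2$ of the intervals are nonempty. The product of $(z-l_k)(z-r_k)$ over the nonempty intervals is negative exactly on their union, and $z$ is linear in $\bx$.

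\medskip
(ii) Call $z$ \emph{admissible} if $\|z\|>1/10$ and $\|dz\|>1/10$. In a round with $y=-1$ we have $\|b-z\|\le\delta$ and $\|db-dz\|\le d\delta\le1/100$. Hence every negative example that is kept has admissible $z$.

The endpoints of $I_z$ are the numbers $dz/j$ with $j\in\{d,d+1\}$. If $z$ is admissible, both are far from every integer $k$:
\begin{equation}\label{eq:endpoints}
\left|\frac{dz}{j}-k\right|=\frac{|dz-jk|}{j}\ge\frac{\|dz\|}{2d}>\frac1{20d}\ge5\delta .
\end{equation}

Now fix $\bx$. Let $w_+$ and $w_-$ be the probabilities, given $\bx$, that a round keeps the example with label $+1$ and $-1$ respectively. Given $\bx$, the two output labels have probabilities proportional to $w_+$ and $w_-$.

A positive example is kept only if $\|\theta z\|\le3\delta$, which implies $h(\bx)=+1$. So a wrong label must be a negative one, and it can occur only if $z$ is admissible and $h(\bx)=+1$. Assume that both hold. Then $I_z$ comes within $4\delta$ of $\Z$, while by~\eqref{eq:endpoints} its endpoints do not. Hence the number $K$ of integers in $I_z$ is at least $1$, and $|I_z|\le K+1\le2K$. By~\eqref{eq:endpoints} again, $I_z$ contains the whole $\delta$-neighborhood of each of these integers. Given $\bx$ and $y=+1$, the point $\theta z$ is uniform on $I_z$, so
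\begin{equation}\label{eq:count}
\pr\big[\|\theta z\|\le\delta\ \big|\ \bx,\,y=+1\big]\ge\frac{2\delta K}{|I_z|}\ge\delta .
\end{equation}
On this event $\|b\|\le2\delta$, and the example is kept. Therefore $w_+\ge(1-\eta\delta)\delta\ge(1-\eta)\delta$. Since $w_-\le\eta\delta$, we obtain $w_-/(w_-+w_+)\le\eta$.

\medskip
(iii) As $\bs$ is a nonzero binary vector, $z$ is uniform modulo $1$. By a union bound, $\|z\|$ and $\|dz\|$ are both at least $1/6$ with probability at least $1/3$. In that event a round with $y=-1$ keeps its example, because $1/6-1/100>1/8$. This proves the first claim.

We saw in (ii) that a wrong label requires $y=-1$, $\|z\|>1/10$, and an integer in $I_z$. Since $z$ is an endpoint of $I_z$, this gives $|I_z|>1/10$, and so $|z|>d/10$. By~\eqref{eq:hoeffding}, a round keeps a wrongly labeled example with probability at most $\eta\delta\cdot2\exp(-d^2/(50n))$. Dividing by $\eta\delta/3$ proves the second claim.
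\end{proof}

\paragraph{Null Hypothesis Analysis}
Here the tests on $b$ say nothing about $\bx$.

\begin{lemma}\label{lem:null}
Under the null hypothesis, a round keeps its example with probability at least $\eta\delta/3$, and every classifier has error at least $\eta/9$ on the output of Algorithm~\ref{alg:main}.
\end{lemma}

\begin{proof}
In each round $\bx$, $y$ and $b$ are independent, and $b$ is uniform. The decision to keep depends only on $(y,b)$, so $\bx$ and $y$ remain independent in the output. Each of the two tests for a negative example fails with probability $1/4$, so a round keeps a negative example with probability in $[\eta\delta/2,\eta\delta]$. It keeps a positive example with probability $4\delta(1-\eta\delta)\in[2\delta,4\delta]$. Thus $-1$ is the rarer output label, and its probability is at least $\eta/(\eta+8)\ge\eta/9$.
\end{proof}

\subsection{Putting Everything Together}

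\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $V(\bx)\in\R^N$ list the monomials in $\bx$ of degree at most $4d+4$, padded with zeros. The map $V$ is injective, and every PTF of degree $4d+4$ in $\bx$ is a halfspace in $V(\bx)$. Run the tester for $\massart(N,\eta,\opt)$ on the pairs $(V(\bx),y)$, where the $(\bx,y)$ are independent outputs of Algorithm~\ref{alg:main}. By Lemmas~\ref{lem:alt} and~\ref{lem:null}, this maps alternative instances to alternative instances and the null instance to a null instance. The advantage is therefore $1/3$.

An example takes at most $3/(\eta\delta)$ rounds in expectation, and each new round takes at most $e^{n/d}$ draws in expectation. So the expected total number of draws is at most $3Te^{n/d}/(\eta\delta)$. Stop and reject after $100$ times this many. By Markov's inequality, each acceptance probability drops by at most $1/100$, which leaves advantage at least $1/4$.
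\end{proof}

We can now state and prove the formal version of Theorem~\ref{thm:informal}. The time bound on a learner also applies to evaluating its hypothesis.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix constants $\eta\in(0,1/2)$ and $0<\chi<\zeta<1$, and let $\opt=2^{-\log^{1-\zeta}N}$. Under Assumption~\ref{asm:lwe}, no algorithm with time and sample complexity $N^{O(\log^\chi N)}$ does either of the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item solves $\massart(N,\eta,\opt)$ with advantage $1/3$;
\item on every alternative instance of that problem, outputs with probability at least $2/3$ a hypothesis of error at most $\eta/10$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\alpha\in(\chi,\zeta)$. For large $n$, put
\[
L=\lceil n^{1/(1+\alpha)}\rceil,\qquad N=2^L,\qquad d=\lfloor L/\log^2L\rfloor,\qquad\delta=1/n .
\]
Then $d\delta=o(1)$, $(4d+4)\log(n+1)=o(L)$, and $d^2/n=L^{1-\alpha-o(1)}=\omega(L^{1-\zeta})$. So the three conditions of Theorem~\ref{thm:reduction} hold. Also $n/d=L^{\alpha+o(1)}=o(L)$. A tester as in (i) would therefore solve $\blwe(n,1/n)$ with advantage $1/4$ in time $2^{O(L^{1+\chi})}=2^{O(n^\beta)}$, where $\beta=(1+\chi)/(1+\alpha)<1$. This contradicts Lemma~\ref{lem:blwe}.

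(ii) Such a learner gives a tester. Run it, enforcing its time bound. Use $O(1/\eta^2)$ fresh samples to estimate the error of its hypothesis to within $\eta/200$ with probability $0.9$, and accept if the estimate is at most $0.105\eta$. Alternative instances are accepted with probability at least $0.6$. Since $1/9-1/200>0.105$, null instances are accepted with probability at most $0.1$. This contradicts (i).
\end{proof}

\section{Discussion}\label{sec:discussion}

The hard examples do not need high precision. By the proof of Lemma~\ref{lem:alt}, every output has $\dist(I_z,\Z)\le3\delta$ or $\dist(I_z,\Z)>5\delta$. Rounding the coordinates of $\bx$ to multiples of $\delta/n$ moves this distance by at most $\delta$ and leaves $h(\bx)$ unchanged. So Lemmas~\ref{lem:alt} and~\ref{lem:null} also hold for the rounded examples. For $\delta=1/n$, the rounded $z$ is an affine function of $O(n\log n)$ bits. Taking monomials in these bits shows that Theorem~\ref{thm:main} holds even for distributions on $\{0,1\}^N$.

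We have not optimized the constant $1/10$. Tuning the thresholds would not raise it to $1$, because $K/|I_z|$ in~\eqref{eq:count} can be close to $1/2$. The question raised in~\cite{DKMR22}, whether LWE implies hardness at the sharp threshold $\eta$ known for Statistical Query algorithms~\cite{NT22}, is not settled here.

\appendix

\section{Hardness of LWE with Binary Secret and Bounded Noise}\label{app:lwe}

We use the leftover hash lemma in the following form. It holds for every modulus $q$: the difference of two distinct binary vectors has an entry $\pm1$, so the maps $\br\mapsto M\br$ form a universal family.

\begin{fact}[Leftover Hash Lemma~\cite{HILL99}]\label{fact:lhl}
Let $M\in\Z_q^{k\times j}$ and $\br\in\{0,1\}^j$ be independent and uniform. Then $(M,M\br)$ is within total variation distance $\sqrt{q^k/2^j}$ of uniform. Equivalently, this bounds the average over $M$ of the distance between $M\br$ and a uniform element of $\Z_q^k$.
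\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:blwe}]
Suppose that a tester $\mathcal A$ solves $\blwe(n,1/n)$ in time $T=2^{O(n^\beta)}$ with advantage $1/4$. For a large LWE dimension $\ell$, put
\[
q=\ell^9,\qquad n=\lceil\ell\log^2\ell\rceil,\qquad m=n^2,\qquad W=n^5 .
\]
Let $H_0$ be the distribution of $(A,A\bs+\be)\in\Z_q^{m\times n}\times\Z_q^m$, where $A\in\Z_q^{m\times n}$, $\bs\in\{0,1\}^n$ and $\be\in\{-W,\dots,W\}^m$ are independent and uniform. Let $H_4$ be uniform on the same space. We first use $\mathcal A$ to distinguish $H_0$ from $H_4$, and then show that this breaks LWE.

\paragraph{From a Few Discrete Samples to Many Continuous Ones}
This step follows~\cite{Reg09}. Given $(A,\bv)$, run $\mathcal A$ and answer each of its requests for a sample with
\[
\bu=\frac{A^\top\br+\bxi}{q}\bmod1,\qquad b=\frac{\ip{\bv}{\br}+\xi'}{q}\bmod1 .
\]
Here $\br\in\{0,1\}^m$ and $(\bxi,\xi')\in[0,1)^{n+1}$ are fresh and uniform, and $\bu$ is represented in $Q$. For fixed $(A,\bv)$, the samples are independent with a common distribution $D_{A,\bv}$. Put $\epsilon=\sqrt{q^{n+1}/2^m}=2^{-\Omega(n^2)}$.

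Under $H_4$, Fact~\ref{fact:lhl} with $M=(A\mid\bv)^\top$ shows that $D_{A,\bv}$ has expected distance at most $\epsilon$ from the null instance. Under $H_0$, every sample satisfies
\[
\|b-\ip{\bu}{\bs}\|\le\frac{|\ip{\be}{\br}+\xi'-\ip{\bxi}{\bs}|}{q}\le\frac{mW+n+1}{q}\le\frac1n ,
\]
and Fact~\ref{fact:lhl} with $M=A^\top$ shows that the law of $\bu$ has expected distance at most $\epsilon$ from uniform. For fixed $(A,\bs,\be)$, couple $\bu$ optimally with a uniform $\bu'\in Q$, and replace the sample by $(\bu',\ip{\bu'}{\bs}\bmod1)$ whenever $\bu\neq\bu'$. This moves $D_{A,\bv}$ by at most $\epsilon$ in expectation. The result is an alternative instance unless $\bs=\mathbf 0$, which has probability $2^{-n}$.

Since $\mathcal A$ sees at most $T$ samples and $T\epsilon=o(1)$, the acceptance probability of this test on $H_0$ exceeds that on $H_4$ by at least $1/4-o(1)$.

\paragraph{From a Uniform Secret to a Binary Secret}
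This step follows~\cite{GKPV10}. Let $B\in\Z_q^{m\times\ell}$, $C\in\Z_q^{\ell\times n}$ and $\bt\in\Z_q^\ell$ be uniform, and let $E\in\Z^{m\times n}$ and $\be'\in\Z^m$ have entries drawn from $\Psi$, all independently. Consider the distributions
\begin{align*}
H_1&:\ (BC+E,\ BC\bs+E\bs+\be),\\
H_2&:\ (BC+E,\ BC\bs+\be'+\be),\\
H_3&:\ (BC+E,\ B\bt+\be'+\be).
\end{align*}
A draw from $\Psi$ exceeds $\ell$ in absolute value with probability at most $\sum_{|k|>\ell}\exp(-\pi k^2/\sigma^2)=2^{-\Omega(\ell)}$. So with probability $1-o(1)$, every entry of $E\bs-\be'$ has absolute value at most $(n+1)\ell\le n^2$. Shifting $\be$ by such a vector moves its distribution by at most $mn^2/W=1/n$. Hence $H_1$ and $H_2$ are at distance $o(1)$. In $H_2$ the vector $\bs$ appears only through $C\bs$, so by Fact~\ref{fact:lhl} the distance between $H_2$ and $H_3$ is at most $\sqrt{q^\ell/2^n}=o(1)$.

We pass from $H_0$ to $H_1$ by replacing the $n$ columns of $A$, one at a time, with those of $BC+E$. We pass from $H_3$ to $H_4$ by replacing the $n+1$ columns of $(BC+E\mid B\bt+\be')$, one at a time, with uniform vectors. Over these $2n+1$ steps, the acceptance probability of the test drops by a total of at least $1/4-o(1)$.

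In each step, the matrix $B$ and the changing column form $m$ LWE samples, from the alternative hypothesis on one side of the step and from the null hypothesis on the other. Everything else can be generated from them. Given $m$ LWE samples, we therefore plant them in a uniformly random step and run the test, negating its answer if the step is one of the first $n$. This solves LWE with advantage at least $(1/4-o(1))/(2n+1)=1/\poly(\ell)$. The running time is $T\cdot\poly(n)\le2^{O(\ell^{\beta'})}$ for any constant $\beta'\in(\beta,1)$, contradicting Assumption~\ref{asm:lwe}.
\end{proof}

\end{document}
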